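\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\par\noindent\textbf{Proof} }{\hfill$\square$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ball}{\mathcal{B}^r_{\pi q;s}(G)}

\begin{document}

\title{Minimax Regression on Spin Fiber Bundles\\ and the Price of an Unknown Error Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Needlet thresholding estimates a section of a spin fiber bundle at the
Gaussian rates, up to logarithmic factors, when the errors are rotation
invariant and sub-Gaussian (Durastanti, Geller and Marinucci). We construct
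one estimator which attains the exact Gaussian rates, over spin Besov balls
and for all $L^p$ losses, under every rotation invariant error law. The same
estimator is faster by a power of $n$ when the squared Hellinger distance
between the law and its translate by $z$ has order $|z|^\alpha$, $\alpha<2$.
On a class which contains all such laws with bounded support, its rate is the
sum of two terms: the minimax rate for a known law, and the Gaussian rate for
$n^{3/(1+\alpha)}$ observations. For $\alpha>1/2$ we show that this sum is the
minimax rate up to constants, in the regular, critical and sparse zones. For
every $\alpha$, in the regular zone, ignorance of the law costs nothing if and
only if the smoothness of the section is at most two.
\end{abstract}

\section{Introduction}

The minimax theory of function estimation over Besov balls took its present
form in the nineties, when it was found that the rate under $L^p$ loss has a
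regular and a sparse zone, separated by a critical line
\cite{djkp,dj,djkp2}. For Gaussian models on Euclidean domains, much work has
since gone into removing the logarithmic factors lost by simple adaptive
rules, see for instance \cite{jud,lep}; the dependence on the noise level is
studied in \cite{devore}. On the sphere the theory rests on the needlets of
\cite{npw}, which were applied to density estimation in \cite{bkmp} and were
later combined with block and global thresholding in \cite{dblock,dglobal}.

Some spherical data are not scalar. The ellipticity of a galaxy, from which the
weak lensing shear is inferred, is a spin $2$ quantity: its complex coordinate
turns by $2\psi$ when the frame turns by $\psi$. Wavelets for such data were
constructed in \cite{gm1,gm2}. Durastanti, Geller and Marinucci \cite{dgm} used
them in the model
\begin{equation}
Y_{i;s}=F_s(X_i)+\varepsilon_{i;s},\qquad i=1,\dots,n, \label{model}
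\end{equation}
where the $X_i$ are uniform on $\mathbb S^2$, the spin $s$ section $F_s$ lies in
a Besov ball $\Ball$ with $r>2/\pi$, and the errors are rotation invariant and
sub-Gaussian. Their main theorem bounds the $L^p$ error of hard thresholding,
for $p<\infty$, by $\log n\,(\log n/n)^{r/(2r+2)}$ in the regular zone, and
gives corresponding bounds in the sparse zone and for $p=\infty$. Lower bounds
are not proved there.

These exponents are the right ones for Gaussian errors, but not for all the laws
which the theorem covers. If the error density has a jump, a pole or finer
irregularities, the squared Hellinger distance from its translate by $z$ may
have order $|z|^\alpha$ with $\alpha<2$, and a location parameter can then be
estimated at the rate $n^{-1/\alpha}$ \cite{ih}. How much of this gain survives
when the law is unknown is a delicate question. Jirak, Meister and Rei\ss\
\cite{jmr} show that all of it survives for H\"older functions on an interval
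and one-sided errors, where the singularity sits at a known endpoint. The
$\rho$-estimators of Baraud, Birg\'e and Sart \cite{bbs} adapt over models for
the error density, in a Hellinger type loss and up to logarithms. For a single
location parameter, Compton and Valiant \cite{cv} prove that near adaptation is
possible for symmetric log-concave mixtures and impossible for symmetric unimodal
laws. See \cite{wg} for adaptation without loss in the log-concave case,
\cite{cs} for linear regression, and \cite{yss} for adaptation to the error law
within the classical nonparametric rate.

In this article we study the question in model (\ref{model}), with no shape
constraint other than rotation invariance. We first remove from the theorem of
\cite{dgm} the tail condition and all superfluous logarithms. We then show that
the same estimator improves on the exponents of that theorem for laws of order
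$\alpha<2$, and we find what must be paid for not knowing the law. For example,
on a class containing the bounded laws of order $\alpha=1$, the minimax rate in
the regular zone is
\[
n^{-r/(r+2)}\quad\text{if }r\le2,\qquad n^{-3r/(4r+4)}\quad\text{if }r\ge2,
\]
whereas it is $n^{-r/(r+2)}$ for all $r$ if the law is known. We obtain the
analogous rates in all zones, with the exact logarithmic factors. To our
knowledge, neither the second regime nor the sparse and critical rates of order
$\alpha$ have been published before, even for scalar functions.

Several ingredients are borrowed. Newton steps with an estimated, smoothed score
go back to Stone \cite{stone}; see \cite{glp} for a finite sample analysis. The
bounded substitute (\ref{psi}) for a log-likelihood ratio comes from
$\rho$-estimation \cite{bbs,bb}. Taking medians of independent estimates is a
standard device, and our comparisons between scales are variants of Lepski's
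method \cite{lms}. Hiding the information of a density in random fine structure
is also the idea behind the negative results of \cite{cv}. What we add is a way
to certify band-limited scores from imperfect residuals, an iteration which
learns the law and the section in turn, and a sharp Kullback--Leibler bound for
translates of a mixture of product laws.

The paper is organized as follows. Sections 2 and 3 collect what we need on spin
functions and spin Besov spaces. Section 4 presents the model, the estimator and
the two theorems, and Section 5 contains their proofs.

\section{Spin functions}

\subsection{Background and notation}

We refer to \cite{gm1,dgm} for the following facts. Fix an integer $s$. A spin
$s$ function $F_s$ is a section of a Hermitian line bundle over $\mathbb S^2$.
Each rotated system of polar coordinates $(\vartheta,\varphi)$ represents it, off
the poles, by a complex function, and two representations differ by a factor
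$e^{is\psi}$, where $\psi$ is the angle between the frames. Hence $|F_s|$ and the
norms $\|F_s\|_p$ of the spaces $L^p_s$ are well defined. Throughout, the letter
$\pi$ denotes an integrability index.

The spin spherical harmonics $Y_{lm;s}$, $l\ge|s|$, $|m|\le l$, form an
orthonormal basis of eigensections of the spin Laplacian $-\overline\eth\eth$,
with eigenvalues $(l-s)(l+s+1)$. Let $\Pi_L$ be the span of those with $l\le L$.
The localization theorem for spin wavelets \cite{gm1} states that for
$b\in C_c^\infty(0,\infty)$ the kernel of $b(2^{-j}(-\overline\eth\eth)^{1/2})$ is
bounded by $C_M4^j(1+2^j\mathrm{dist}(x,y))^{-M}$, for every $M$. These operators
are therefore uniformly bounded on $L^\pi_s$, $1\le\pi\le\infty$. Apply this to
$x^{-2a}b(x)$, where $b$ generates a dyadic partition of unity, and sum over
$2^j\ge cL$. For smooth $F_s$, integers $a\ge1$ and $L$ larger than a constant
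depending on $s$, we get
\begin{equation}
\mathrm{dist}_\pi(F_s,\Pi_L)\le C_aL^{-2a}\|(\overline\eth\eth)^aF_s\|_\pi .
\label{jackson}
\end{equation}

\subsection{Patches}

Cover the sphere by finitely many rotated copies of
$\{|\cos\vartheta|\le1/2,\ 0\le\varphi\le1\}$, called \emph{patches}. The
coordinates $(\varphi,\cos\vartheta+1/2)$ preserve area and identify a patch with
$S=[0,1]^2$. We write $f:S\to\C$ for the representation of $F_s$ on a patch,
$\cQ_j$ for the partition of $S$ into $4^j$ dyadic squares, and $|B|$ for the area
of $B$. For $F_s\in\Pi_L$, $L\ge1$, the Sobolev norms of $f$ satisfy
\begin{equation}
\|f\|_{W^a_\pi(S)}\le C_aL^a\|F_s\|_\pi . \label{bernstein}
\end{equation}
Indeed, rotations preserve $\Pi_L$ and the $L^\pi_s$ norm, and the rotation of
$F_s$ about a fixed axis is a trigonometric polynomial of degree at most $L$ in
the angle. By Bernstein's inequality the three infinitesimal rotations have norm
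at most $L$ on $\Pi_L$. On a patch, each coordinate derivative is a combination of
these operators and the identity, with smooth coefficients.

\section{Spin Besov spaces}

As in \cite{gm2,dgm}, Besov spaces are defined by approximation. For
$1\le\pi,q\le\infty$, let $\Ball$ be the set of sections with
\[
\|F_s\|_{\mathcal B^r_{\pi q;s}}:=\|F_s\|_\pi+
\big\|\big(2^{jr}\mathrm{dist}_\pi(F_s,\Pi_{2^j})\big)_{j\ge0}\big\|_{\ell_q}\le G .
\]
We always assume, as in \cite{dgm}, that
\[
r':=r-2/\pi>0 .
\]
Let $e_d(f,Q)$ be the distance in $L^\infty(Q)$ from $f$ to the complex valued
polynomials of degree at most $d$ in the two coordinates. Fix a smooth $g\not\equiv0$
with $0\le g\le1$ and support in $(0,1)^2$, and let $g_Q$ be its copy rescaled to
the square $Q$.

\begin{lemma}\label{lem:besov}
(a) If $F_s\in\Ball$, then $F_s$ is continuous, $\|F_s\|_\infty\le CG$, and for
each integer $d\ge\max(r,2)$
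\[
\Big(\sum_{Q\in\cQ_j}|Q|\,e_d(f,Q)^\pi\Big)^{1/\pi}\le\xi_j2^{-jr},
\qquad\|(\xi_j)\|_{\ell_q}\le CG,
\]
with a maximum on the left if $\pi=\infty$.

(b) Let $f=\sum_jh_j\sum_{Q\in\mathcal S_j}g_Q$ be a finite sum, where $h_j\ge0$
and $\mathcal S_j\subset\cQ_j$ has total area $\mu_j$. The section equal to $f$ on
one patch and to zero elsewhere has Besov norm at most
$C\|(2^{jr}h_j\mu_j^{1/\pi})\|_{\ell_q}$.
\end{lemma}

\begin{proof}
(a) Write $F_s=\sum_{i\ge0}F^i$ with $F^i\in\Pi_{2^i}$,
$\|F^i\|_\pi\le c_i2^{-ir}$ and $\|(c_i)\|_{\ell_q}\le CG$. Sobolev's inequality
on the squares of $\cQ_i$ and (\ref{bernstein}) show that the suprema of $|F^i|$
on these squares have $\ell_\pi$ norm at most $Cc_i2^{-ir'}$. So the series
converges uniformly, and for $i>j$ its $i$-th term contributes at most
$C2^{-jr}c_i2^{-(i-j)r'}$ to the left side. For $i\le j$, the Bramble--Hilbert
inequality
\[
e_d(f^i,Q)\le C|Q|^{-1/\pi}2^{-j(d+1)}|f^i|_{W^{d+1}_\pi(Q)}
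\]
and (\ref{bernstein}) bound the contribution by $C2^{-jr}c_i2^{-(j-i)(d+1-r)}$.
Young's inequality for sequences gives the claim.

(b) Take $2a>r$. By (\ref{jackson}), the $j$-th term is within
$Ch_j\mu_j^{1/\pi}\min(1,2^{2a(j-i)})$ of $\Pi_{2^i}$ in $L^\pi_s$. Use Young's
inequality again.
\end{proof}

\section{Nonparametric Regression with an Unknown Error Law}

\subsection{The regression model}

In (\ref{model}) the $X_i$ are independent and uniform. The coordinates of the
errors are independent of the $X_i$ and of each other, with a common law $P$ on
$\C$ which is invariant under rotations. For $s\ne0$ this is the invariance
assumption of \cite{dgm}; for $s=0$ we impose it as well. It makes $P$ independent
of the choice of frames. We write $\varepsilon$ for a variable with law $P$, and
$Y_i$ for the coordinate of $Y_{i;s}$ on a patch.

For $A\ge1$ let $\cP(A)$ be the set of rotation invariant laws with
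$P(|\varepsilon|>A)\le1/10$. Every rotation invariant law belongs to one of these
sets. For $0<\alpha<2$ and $\beta\ge0$, let $\cP(\alpha,\beta,A)$ consist of the
laws in $\cP(A)$ having a density $\varrho$ such that, with
$\varrho_v=\varrho(\cdot-v)$:
\begin{itemize}
\item[(H1)] $H(v):=\int(\sqrt{\varrho_v}-\sqrt\varrho)^2\le A|v|^\alpha$ for all
$v\in\C$;
\item[(H2)] for each $0<z\le1/A$ there is a centred annulus or disc
$E_z\subset\{|y|\le z^{-A}\}$, of radial width at most $Az^{1-\beta}$, with
$\int_{E_z}(\sqrt{\varrho_z}-\sqrt\varrho)^2\ge z^\alpha/A$.
\end{itemize}
Thus $\alpha$ is the order of the law, and $\beta$ says how widely its
irregularities may be spread. The classes increase with $\beta$ and $A$. In the
following examples $A$ is taken large enough.

Densities proportional to $(1-|y|^2)^{\alpha-1}$ on the unit disc have $\beta=0$,
with $E_z=\{1\le|y|\le1+z\}$; the uniform law has $\alpha=1$. Every law with
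bounded support and $H(v)\asymp|v|^\alpha$ near zero has $\beta=1$, however rough
its density. If bounded support is replaced by finiteness of all moments, every
$\beta>1$ will do, with $E_z=\{|y|\le z^{1-\beta}\}$. Finally, for $0<\alpha\le2$
let $P^{(\alpha)}$ have density proportional to $|y|^{\alpha-2}e^{-|y|^2}$, so that
$P^{(2)}$ is Gaussian. Jensen's formula for circular means of the logarithm gives
\begin{equation}
\KL(\varrho_v\|\varrho)=|v|^2+(2-\alpha)\,\E\log_+(|v|/|\varepsilon|)\le C|v|^\alpha,
\qquad|v|\le1. \label{pole}
\end{equation}
For $\alpha<2$ this implies (H1), and (H2) holds with $E_z=\{|y|\le z/4\}$, where
$\varrho_z\le3^{\alpha-2}\varrho$. Hence $P^{(\alpha)}\in\cP(\alpha,0,A)$.

\subsection{The estimation procedure}

We estimate $f$ on each patch separately. There is one tuning constant
$\kappa>0$, which fixes the confidence level. Put
\[
K=\lceil\log^2n\rceil,\qquad T=\lceil2\log n\rceil,\qquad\delta_k=2^{-k}\log n .
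\]
Let $w$ be the probability density on $\C=\mathbb R^2$ proportional to
$(1+|u|)^{-10}$, and set $\|h\|_{[\Delta]}^2=\int|h(\Delta u)|^2w(u)\,du$. Let
$\mathcal E_\Delta$ be the space of continuous $h:\C\to\C$ of at most linear growth
whose Fourier transform is supported in the disc of radius $1/\Delta$. It contains
$\id(v)=v$. There is an absolute constant $C_0\ge1$ such that, for
$h\in\mathcal E_\Delta$ and $|v|\le\Delta$,
\begin{equation}
|h(v)|\le C_0\|h\|_{[\Delta]},\qquad
|h(v)-h(0)|+\|h(v+\cdot)-h\|_{[\Delta]}\le C_0\frac{|v|}\Delta\|h\|_{[\Delta]} .
\label{band}
\end{equation}
To see this, take $\Delta=1$ and write $h=h*\chi_0$, $\nabla h=h*\nabla\chi_0$ with a
fixed Schwartz function $\chi_0$. Then use the Cauchy--Schwarz inequality and
$\|h(\cdot-y)\|_{[1]}\le(1+|y|)^5\|h\|_{[1]}$.

A \emph{$(\delta,\lambda,m)$-score} is an odd function
$\phi\in\mathcal E_{\lambda\delta}$ with $\|\phi\|_\infty\le m\delta$. Fix a radial
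Schwartz probability density $\chi\in\mathcal E_1$, and put
$\chi_\Delta=\Delta^{-2}\chi(\cdot/\Delta)$. Let $\Gamma_Q(x,y)$ be the kernel of the
orthogonal projection of $L^2(Q,dy/|Q|)$ onto the polynomials of degree at most $d$.
The number $\Lambda_d=\sup|\Gamma_Q|\ge1$ does not depend on the square $Q$.

The estimator is computed in rounds. A round receives a pilot estimate $\tilde f$
and three fresh samples of size $n'$. Put $M_j=n'4^{-j}/30$, and let $J$ be the
largest $j$ with $M_j\ge K^5$. If one of the samples has fewer than $M_j$ points in
some $Q\in\cQ_j$, $0\le j\le J$, the round returns zero. Otherwise it takes five steps.

\medskip\noindent\emph{Step 1: a list of candidate scores.}
Form the residuals $Y_i-\tilde f(X_i)$, $X_i\in S$, of the first sample. For powers
of two $2^{-K}\le\Delta\le z\le1$, let $\hat\varrho$ be their histogram density on
the rings $\{a\Delta\le|y|<(a+1)\Delta\}$, $a=0,1,\dots$ For each centred annulus or
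disc $E$ whose radii are multiples of $z$ not exceeding $2^K$, put
\begin{equation}
\psi=\mathbb I_E\,\frac{\sqrt{\hat\varrho_z}-\sqrt{\hat\varrho}}
{\sqrt{\hat\varrho_z}+\sqrt{\hat\varrho}}\qquad(0/0=0). \label{psi}
\end{equation}
The list $\mathcal L$ consists of all the functions
\begin{align}
\phi(y)&=c\int_{|\zeta|=1}\zeta\,(\chi_\Delta*\psi)(\bar\zeta y+v_0)\,d\zeta,
\label{learned}\\
\phi(y)&=c\,\{\sin(\mathrm{Re}\,y/z)+i\sin(\mathrm{Im}\,y/z)\},\qquad z=1,2,4,\dots,2^K.
\label{sine}
\end{align}
Here $d\zeta$ is the uniform probability on the circle, and $c,v_0$ run over the
points of $2^{-4K}(\mathbb Z+i\mathbb Z)$ of modulus at most $2^K$. These functions
are odd, and $\#\mathcal L\le2^{CK}$.

\medskip\noindent\emph{Step 2: runs.}
For $1\le l\le k\le K$ and $1\le j\le J$ put
\[
d=2+\Big\lceil\frac{k+\log n}j\Big\rceil,\quad\lambda=320C_0\Lambda_d,\quad
n_l=\Big\lfloor\frac{M_j}{2(k-l+1)^2}\Big\rfloor,\quad
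m_l=\frac{n_l}{\lambda^2(k-l+1)^2}.
\]
A \emph{scheme of type $(k,j)$} is a sequence $\phi_1,\dots,\phi_k$ in $\mathcal L$
such that $\phi_l$ is a $(\delta_l,\lambda,m_l)$-score. A \emph{run} of the scheme on
a square $Q$, of any level, uses disjoint batches of $n_1,\dots,n_k$ observations
from $Q$, hence at most $M_j$ in all. It starts from $\theta_0=0$. At stage $l$ it
forms the residuals $e_i=Y_i-\theta_{l-1}(X_i)$ of batch $l$ and sets
\[
\theta_l=\theta_{l-1}+\frac1{n_l}\sum_i\Gamma_Q(\cdot,X_i)\,\phi_l(e_i).
\]
Its output is $\theta_k$. The run \emph{passes} if at every stage
\begin{equation}
\Big\|\frac1{n_l}\sum_i\phi_l(e_i+\cdot)-\id\Big\|_{[\lambda\delta_l]}\le5\delta_l,
\qquad\frac1{n_l}\sum_i\|\phi_l(e_i+\cdot)\|^2_{[\lambda\delta_l]}\le5m_l\delta_l^2 .
\label{check}
\end{equation}

\medskip\noindent\emph{Step 3: a vote.}
With the second sample, run every scheme of type $(k,j)$ on every square of $\cQ_j$.
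Accept the scheme if at least half of its runs pass. For each $k$ select an accepted
scheme with the largest possible $j$, breaking ties by a fixed rule. If there is
none, put $\hat f_k=0$ and skip Step 4 for this $k$.

\medskip\noindent\emph{Step 4: medians.}
Let the selected scheme have type $(k,j)$ and degree $d$. For $t=1,\dots,T$ let $u$ be
the least integer with $4^u\ge(\kappa+1)dt$. On each square of $\cQ_{j-u}$ make $4^u$
runs with disjoint parts of the third sample. Let $\hat f_{k,t}$ be the pointwise
median of their outputs, taken separately for real and imaginary parts (and zero if
$u>j$). Write $h^\sharp(x)$ for the supremum of $|h|$ on the square of $\cQ_J$
containing $x$. Put $\hat f_k=\hat f_{k,\hat t}$, where $\hat t$ is the largest $t\le T$
such that
\begin{equation}
|\{(\hat f_{k,t}-\hat f_{k,t'})^\sharp>4\delta_k\}|\le4e^{-t'}\quad\text{for all }t'<t.
\label{lepski}
\end{equation}

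\medskip\noindent\emph{Step 5: combining the accuracies.}
Let $[y]_a$ be the point of the disc $\{|y'|\le a\}$ nearest to $y$. Put $f^*_0=0$ and
$f^*_k=f^*_{k-1}+[\hat f_k-f^*_{k-1}]_{18\delta_k}$. The round returns $f^*_K$, which
is bounded by $18\log n$.

\medskip
We perform $T$ rounds, numbered downwards $i=T,\dots,1$, with
$n'=\lfloor n/(5i^2)\rfloor$ in round $i$. This uses at most $n$ observations. The first
pilot is zero, and each output is the pilot of the next round. The estimator $F^*_s(x)$
is given by the last output on the first patch containing $x$.

To state the rates, let $0<\gamma\le2$, $p_\gamma=\pi(1+\gamma r/2)$, and
\[
R_\gamma(N)=\begin{cases}
N^{-\frac r{\gamma r+2}}&\text{if }p<p_\gamma\text{ (regular zone)},\\[3pt]
\big(\frac{\log N}N\big)^{\frac r{\gamma r+2}}(\log N)^{\frac1p(1-\frac\pi q)_+}
&\text{if }p=p_\gamma<\infty\text{ (critical zone)},\\[3pt]
\big(\frac{\log N}N\big)^{\frac{r'+2/p}{\gamma r'+2}}
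&\text{if }p>p_\gamma\text{ or }p=\infty\text{ (sparse zone)}.
\end{cases}
\]

\begin{theorem}\label{th:upper}
Let $1\le\pi,q\le\infty$, $r>2/\pi$ and $F_s\in\Ball$. Suppose that either
\begin{itemize}
\item[(i)] $P\in\cP(A)$, in which case put $\alpha=2$ and $\mathcal R_n=R_2(n)$; or
\item[(ii)] $P\in\cP(\alpha,\beta,A)$, in which case put
\[
\mathcal R_n=R_\alpha(n)+R_2(n_*),\qquad n_*=n^{(2+\beta)/(\alpha+\beta)}.
\]
\end{itemize}
Then for $n\ge n_0$, with probability at least $1-n^{-\kappa}$,
\[
\|F_s^*-F_s\|_p\le C_p\mathcal R_n\qquad\text{for all }1\le p\le\infty .
\]
Moreover $\E\|F^*_s-F_s\|_p^u\le C_{p,u}\mathcal R_n^u$ for $0<u\le\alpha\kappa$. The
constants and $n_0$ are uniform over the ball and over the class of laws.
\end{theorem}

For a class $\cP$ of laws define the minimax risk
\[
\mathcal M_n(\cP)=\inf_{\hat F_s}\ \sup_{F_s\in\Ball,\ P\in\cP}
\big(\E\|\hat F_s-F_s\|_p^p\big)^{1/p},
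\]
with $\E\|\hat F_s-F_s\|_\infty$ on the right if $p=\infty$.

\begin{theorem}\label{th:lower}
Let $1\le p,\pi,q\le\infty$, $r>2/\pi$, $G>0$, and let $n$ be large.
\begin{itemize}
\item[(i)] $\mathcal M_n(\{P^{(\alpha)}\})\ge cR_\alpha(n)$ for $0<\alpha\le2$. If
$p<p_\alpha$, the same bound holds for every single law satisfying (H1).
\item[(ii)] Let $0<\alpha<2$, $(1-\alpha)_+<\beta\le1$ and $A\ge A_0(\alpha,\beta)$. For
every $\gamma\in(\alpha,2]$ with $\gamma<2\alpha+\beta$,
\[
\mathcal M_n(\cP(\alpha,\beta,A))\ge cR_\gamma\big(n^{(\gamma+\beta)/(\alpha+\beta)}\big).
\]
\end{itemize}
In particular, if $2-2\alpha<\beta\le1$ or $\beta r\le2$, then for $A$ large enough
\[
\mathcal M_n(\cP(\alpha,\beta,A))\asymp R_\alpha(n)+R_2(n_*).
\]
\end{theorem}

\begin{remark}\rm
Take $\kappa\ge p/2$, $p<\infty$. Case (i) of Theorem \ref{th:upper} divides the bound of
\cite{dgm} for $\E\|F^*_s-F_s\|^p_p$ by $(\log n)^{p+rp/(2r+2)}$ in the regular zone, by
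$(\log n)^{p-(1-\pi/q)_+}$ in the critical zone, and by $(\log n)^p$ in the sparse zone.
For $p=\infty$ it gives the rate stated there. It needs no moment of the errors, and the
estimator uses no bound on the noise level or on $\|F_s\|_\infty$. By Theorem
\ref{th:lower} these rates are exact for Gaussian errors. In case (ii) both terms of
$\mathcal R_n$ are smaller than $R_2(n)$ by a power of $n$.
\end{remark}

\begin{remark}\label{rem:free}\rm
Put $\epsilon_n=n^{-r/(\alpha r+2)}$, so that $n=\epsilon_n^{-\alpha-2/r}$. Then
\begin{equation}
R_2(\epsilon_n^{-2-2/r})\le CR_\alpha(n). \label{compare}
\end{equation}
If $p<p_2$, the left side is $\epsilon_n$. If $p\ge p_2$ and $\pi<\infty$, use that
$(\gamma r+2)/(\gamma r'+2)$ increases strictly with $\gamma$. If $p=\pi=\infty$, compare
the powers of the logarithm. Now $n_*\ge\epsilon_n^{-2-2/r}$ exactly when $\beta r\le2$,
and in that case $\mathcal R_n\asymp R_\alpha(n)$. If $P$ is known, the rate $R_\alpha(n)$ is
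attained for every $r$: with $\varrho$ in place of $\hat\varrho$, Lemma \ref{lem:list} below
holds with $\eta=\epsilon_n$ whatever the pilot, and Proposition \ref{prop:round} and
(\ref{compare}) apply.

For $\beta r>2$ the ratio $(\gamma+\beta)/(\gamma+2/r)$ decreases strictly with $\gamma$.
The bound of Theorem \ref{th:lower}(ii) then exceeds $\epsilon_n$ by a power of $n$. So for
$\beta=1$, any $\alpha<2$ and $p<p_\alpha$, the rate for a known law can be attained
uniformly over the class if and only if $r\le2$.
\end{remark}

\begin{remark}\rm
We do not determine the exact rate when $\beta r>2$ and $\beta$ lies outside
$(2-2\alpha,1]$. The constants may depend on $s$. The procedure involves an exhaustive
search, and we make no claim that it is practical.
\end{remark}

\section{Proofs}

Constants may depend on $s,r,\pi,q,G,\kappa,\alpha,\beta,A$, and on $p$ or $\gamma$ where
these occur. We take $n$ large; in particular $\|f\|_\infty\le\delta_0$ and
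$n'\ge n/\log^3n$. An event has \emph{overwhelming probability} if its complement has
probability $O(n^{-b})$ for every $b$, uniformly. The sphere has area less than $13$, so by
Chernoff's bound all squares of level $j\le J$ contain at least $M_j$ points of each sample
with overwhelming probability. Whenever we study runs on the squares of one level, we
condition on which of these squares contains each design point. The observations are then
independent, and the design is uniform within each square.

\subsection{Auxiliary results}

For a $(\delta,\lambda,m)$-score $\phi$ put $\Phi(v)=\E\phi(\varepsilon+v)$ and
\[
a(\phi)=\frac{\|\Phi-\id\|_{[\lambda\delta]}}\delta,\qquad
b(\phi)=\frac{\E\|\phi(\varepsilon+\cdot)\|^2_{[\lambda\delta]}}{m\delta^2}.
\]
Call $\phi$ \emph{good} if both numbers are at most $1$, and \emph{valid} if both are at
most $40$. These properties persist when $m$ increases. A scheme is good, or valid, if all
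its scores are.

\begin{lemma}\label{lem:run}
Run a fixed scheme of type $(k,j)$ on a square $Q$ with $e_d(f,Q)\le\delta_k/\lambda$. Each
of the following holds with probability at least $0.99$.
\begin{itemize}
\item[(a)] If the scheme is valid, then $\|\theta_k-f\|_{L^\infty(Q)}\le\delta_k$.
\item[(b)] If it is good, the run passes.
\item[(c)] If it is not valid, the run does not pass.
\end{itemize}
\end{lemma}

\begin{proof}
Condition on the stages before $l$, and assume that $|f-\theta_{l-1}|\le2\delta_l$ on $Q$;
this is true for $l=1$. Drop the index $l$ from $\phi,\delta,m$, write $\|\cdot\|$ for
$\|\cdot\|_{[\lambda\delta]}$, and put $x=m/n_l=\lambda^{-2}(k-l+1)^{-2}$. The residuals are
$\varepsilon_i+v_i$, where $v_i=(f-\theta_{l-1})(X_i)$ is independent of $\varepsilon_i$ and
$|v_i|\le2\delta$.

We first consider the test (\ref{check}). Let $Z_i=\phi(\varepsilon_i+v_i+\cdot)$,
$a'=\|\E Z_1-\id\|/\delta$ and $b'=\E\|Z_1\|^2/(m\delta^2)$. By (\ref{band}), a translation by
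$v_i$ changes an element of $\mathcal E_{\lambda\delta}$ by at most half its norm. Since
$\E Z_1-\id=\E(\Phi-\id)(v_1+\cdot)+\E v_1$, we obtain, with $a=a(\phi)$ and $b=b(\phi)$,
\[
a/2-2\le a'\le3a/2+2,\qquad b/4\le b'\le9b/4 .
\]
Let $\hat a,\hat b$ be the empirical versions of $a',b'$, so that (\ref{check}) reads
$\hat a,\hat b\le5$. Independence and $\|Z_i\|\le m\delta$ give
\[
\E(\hat a-a')^2\le xb',\qquad\E(\hat b-b')^2\le xb' .
\]
If $\phi$ is good, then $a'\le7/2$ and $b'\le9/4$, and (\ref{check}) fails with probability at
most $2x$ by Chebyshev's inequality. If $\phi$ is not valid, then either $b'>10$, or
$b'\le90$ and $a'>18$. In both cases (\ref{check}) holds with probability at most $x$.

Next consider the update, for valid $\phi$. The function $\Phi$ is odd, because $\phi$ is odd
and $P$ is symmetric. Hence (\ref{band}) gives, for $|v|\le2\delta$,
\[
|\Phi(v)-v|\le80C_0\delta/\lambda,\qquad\E|\phi(\varepsilon+v)|^2\le40C_0^2m\delta^2 .
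\]
Denoting the projection also by $\Gamma_Q$, we have
$\E\theta_l=\Gamma_Qf+\Gamma_Q[(\Phi-\id)\circ(f-\theta_{l-1})]$. Therefore
\[
\|\E\theta_l-f\|_\infty\le2\Lambda_d\delta/\lambda+80C_0\Lambda_d\delta/\lambda\le\delta/2 .
\]
In $L^2(Q,dy/|Q|)$ we have $\|\Gamma_Q(\cdot,y)\|_2^2\le\Lambda_d$, and
$\|\theta\|^2_\infty\le\Lambda_d\|\theta\|_2^2$ for polynomials of degree at most $d$. So
$\E\|\theta_l-\E\theta_l\|_\infty^2\le40C_0^2\Lambda_d^2x\delta^2$, and
$\|\theta_l-f\|_\infty>\delta$ has probability at most $\lambda^2x/640$.

The sum over $l$ of $(2+\lambda^2/640)x$ is less than $0.01$. Induction on $l$ proves (a) and
(b). For (c), stop the induction at the first score which is not valid.
\end{proof}

The next lemma shows that an accurate pilot produces good scores of small variance. Put
$\bar p=\max(1,\alpha)$, and recall that $\epsilon_n=n^{-r/(\alpha r+2)}$.

\begin{lemma}\label{lem:list}
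Fix $\lambda_*\ge1$. Let $P\in\cP(\alpha,\beta,A)$, let the pilot be fixed, and let
\[
\eta\ge\max\{\|\tilde f-f\|_{\bar p},\ (n')^{-1/(\alpha+\beta)},\ \epsilon_n\}.
\]
With overwhelming probability, for all $1\le\lambda\le\lambda_*$ and
$n^{-r}\le\delta\le\log n$, the list $\mathcal L$ contains a good $(\delta,\lambda,m)$-score with
\[
m=C\big(1+\delta^{-\alpha}+\min(\eta,1)^{2-\alpha}\delta^{-2}\big).
\]
For $P\in\cP(A)$ the conclusion always holds with $\alpha=2$.
\end{lemma}

\begin{proof}
Let $\tau\le1$ be a small power of two, to be chosen, and put $\bar z=\min(z,1)$. Call a scale
$z$ \emph{available} if some $\phi\in\mathcal E_{\tau z}$ of the form (\ref{learned}) or
(\ref{sine}), with $|c|,|v_0|\le2^{K-1}$ not necessarily on the grid, satisfies
\begin{equation}
\|\phi\|_\infty\le\frac{Cz}{\bar z^\alpha},\quad
|\Phi(v)-v|\le\frac{C|v|^2}z\Big(1+\frac{|v|}z\Big),\quad
\E|\phi(\varepsilon+v)|^2\le\frac{C(z+|v|)^2}{\bar z^\alpha}. \label{avail}
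\end{equation}
Every power of two in $[2A,2^{K-2}]$ is available. Indeed
$\E\cos(\mathrm{Re}\,\varepsilon/z)\ge1/2$, and (\ref{sine}) with
$c=z/\E\cos(\mathrm{Re}\,\varepsilon/z)$ has
$\Phi(v)=z\sin(\mathrm{Re}\,v/z)+iz\sin(\mathrm{Im}\,v/z)$.

We claim that, for a large constant $C_1$, the powers of two $z\in[C_1\eta,1/A]$ are available
with overwhelming probability. Take $\Delta=\tau z$. Let $E$ be the smallest annulus of Step 1
containing $E_z$, and let $E'$ be its $z$-neighbourhood. Then $E'$ consists of
$D\le Cz^{-\beta}/\tau$ rings. We first show that
\begin{equation}
\int_{E'}(\sqrt{\hat\varrho}-\sqrt\varrho)^2\le
C\Big(\Delta^\alpha+\eta^\alpha+\frac{D+K}{n'}\Big)\le C\tau^\alpha z^\alpha, \label{hist}
\end{equation}
with $C$ independent of $\tau$. The second inequality holds once $C_1$ is large in terms of $\tau$.

Let $\mathcal A$ denote averaging over rings. As $\varrho$ is radial, $\mathcal A\varrho$ is also
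its average over the cells obtained by cutting each ring into congruent sectors of diameter at
most $C\Delta$ and area at least $c\Delta^2$. Convexity gives
\[
\int(\sqrt{\mathcal A\varrho}-\sqrt\varrho)^2\le C\Delta^{-2}\int_{|v|\le C\Delta}H(v)\,dv
\le C\Delta^\alpha .
\]
The residuals have density $\tilde\varrho=\int_S\varrho_{f(x)-\tilde f(x)}dx$. By convexity its
squared Hellinger distance from $\varrho$ is at most $A\eta^\alpha$, and applying $\mathcal A$ to
both does not increase this distance. It remains to compare $\hat\varrho$ with
$\mathcal A\tilde\varrho$. For a Poisson variable $V$, Chernoff's bound gives
$\mathbb P(|\sqrt V-\sqrt{\E V}|\ge t)\le2e^{-t^2}$, so
$\E\exp\{(\sqrt V-\sqrt{\E V})^2/2\}\le3$. Given the number of residuals, the ring counts $V_a$ are
multinomial, and passing from independent Poisson counts to these multiplies probabilities by at
most $e\sqrt n$. Thus the sum of $(\sqrt{V_a}-\sqrt{\E V_a})^2$ over the $D$ rings exceeds $3D+2K$
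with probability at most $e\sqrt n\,e^{-K}$. Dividing by the number of residuals proves (\ref{hist}).

Let $\psi$ be given by (\ref{psi}), and put $\Psi(v)=\int\psi\varrho_v$ and
$\hat H=\int_E(\sqrt{\hat\varrho_z}-\sqrt{\hat\varrho})^2$. We have $|\psi|\le1$ and
\[
\int\psi(\hat\varrho_z-\hat\varrho)=\hat H,\qquad
\int\psi^2\hat\varrho\le\hat H,\qquad\int\psi^2\hat\varrho_z\le\hat H .
\]
By (H1), (H2) and (\ref{hist}), $(A^{-1}-C\tau^{\alpha/2})z^\alpha\le\hat H\le Cz^\alpha$. Now use
(\ref{hist}), (H1) and the inequality
$|\int\psi(h_1^2-h_2^2)|\le\|h_1-h_2\|_{L^2(E)}(\|\psi h_1\|_2+\|\psi h_2\|_2)$. This yields
\begin{gather}
\Psi(z)-\Psi(0)\ge(A^{-1}-C\tau^{\alpha/2})z^\alpha,\qquad
\int\psi^2\varrho_v\le C(z+|v|)^\alpha, \label{signal}\\
|\Psi(v)-\Psi(v')|\le C|v-v'|^{\alpha/2}(z+|v|+|v'|)^{\alpha/2}. \label{holder}
\end{gather}
By (\ref{holder}), $\tilde\Psi=\chi_\Delta*\Psi$ differs from $\Psi$ by at most
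$C\tau^{\alpha/2}z^\alpha$ at $0$ and at $z$. Fix $\tau$ so small that
$\tilde\Psi(z)-\tilde\Psi(0)\ge z^\alpha/(2A)$. By the mean value theorem there is $v_0\in[0,z]$ at
which $\mu=\frac12(\partial_1-i\partial_2)\tilde\Psi(v_0)$ satisfies $|\mu|\ge z^{\alpha-1}/(4A)$.

Take (\ref{learned}) with this $v_0$ and $c=1/\mu$. By rotation invariance of $P$,
\[
\Phi(v)=\mu^{-1}\int\zeta\,\tilde\Psi(v_0+\bar\zeta v)\,d\zeta .
\]
The first order Taylor polynomial of $\tilde\Psi(v_0+\bar\zeta v)$ is
$\tilde\Psi(v_0)+\mu\bar\zeta v+\bar\mu\zeta\bar v$, and it contributes exactly $v$ to $\Phi(v)$. The
second derivatives of $\chi$ have integral zero, so (\ref{holder}) gives
$|D^2\tilde\Psi(v)|\le Cz^{\alpha-2}(1+|v|/z)$. This proves the second bound in (\ref{avail}). The
first follows from $|\psi|\le1$, and the third from (\ref{signal}) and Jensen's inequality. The claim
follows by a union bound over $z$.

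Given $\delta$ and $\lambda$, take the smallest of the scales just found with $z\ge C_2\lambda^2\delta$,
where $C_2\ge1/\tau$ is large. Then $z\le C\max\{\delta,\min(\eta,1)\}$ and
$\phi\in\mathcal E_{\lambda\delta}$. Since $w$ has a finite sixth moment, (\ref{avail}) gives
\[
\|\Phi-\id\|_{[\lambda\delta]}\le C\lambda^2\delta^2/z\le\delta/2,\qquad
\E\|\phi(\varepsilon+\cdot)\|_{[\lambda\delta]}^2\le Cz^2/\bar z^\alpha .
\]
Rounding $c$ and $v_0$ to the grid changes $\phi$ uniformly by at most $2^{-K}\le\delta/2$. The rounded
function is a good score with $m=Cz^2/(\bar z^\alpha\delta^2)$, which is bounded as asserted. For
$P\in\cP(A)$ use only the scales $z\ge2A$.
\end{proof}

\subsection{The error of one round}

\begin{proposition}\label{prop:round}
Let $0<\alpha\le2$. There is $\lambda_*=\lambda_*(r,\alpha)$ with the following property. Let
$n'\le N\le n^{2/\alpha}$ and $\epsilon=\max\{(n')^{-r/(\alpha r+2)},N^{-r/(2r+2)}\}$. Suppose that the
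list is fixed and contains, for all $1\le\lambda\le\lambda_*$ and $\epsilon\le\delta\le\log n$, a good
$(\delta,\lambda,m)$-score with
\[
m=C_*(1+\delta^{-\alpha}+n'\delta^{-2}/N).
\]
Then, with probability $1-O(KTn^{-\kappa-1})$,
\[
\|f^*_K-f\|_p\le C_p\{R_\alpha(n')+R_2(N)\}\qquad\text{for all }1\le p\le\infty,
\]
where the constants may depend on $C_*$.
\end{proposition}

\begin{proof}
We use two large constants, $C_3$ and then $C_4$. Let $k_*$ be the largest $k$ with
$\delta_k\ge C_4\epsilon$; thus $k_*=O(\log n)$. For $1\le k\le k_*$ put
\[
\sigma_k=\max\{K^5/n',\ \delta_k^{-\alpha}/n',\ \delta_k^{-2}/N\},
\]
and let $j_k$ be the largest $j$ with $4^{-j}\ge C_3\sigma_k$. We have $\sigma_k\le n^{-c}$, so
$c\log n\le j_k\le J$. For large $n$, all types $(k,j)$ with $k\le k_*$ and $j\ge j_k$ therefore have
$d\le d_*$ and $\lambda\le\lambda_*$, with bounds depending only on $r$ and $\alpha$. This defines
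$\lambda_*$. We have $m_l\ge M_j/(4\lambda^2(k-l+1)^4)$, while $(k-l+1)^42^{-\alpha(k-l)}$ is bounded. So
for $C_3$ large there is a good scheme of type $(k,j_k)$.

\emph{Squares with a large bias.} Let $d_0=\max(2,\lceil r\rceil)$, and let $W_{k,i}$ be the union of the
squares $Q\in\cQ_i$ with $e_{d_0}(f,Q)>\delta_k/\lambda_*$. These sets decrease with $i$. By Lemma
\ref{lem:besov},
\begin{equation}
|W_{k,i}|\le(C\xi_i2^{-ir}/\delta_k)^\pi\ \text{ if }\pi<\infty,\qquad
W_{k,i}=\emptyset\ \text{ if }\delta_k\ge C2^{-ir'}. \label{W}
\end{equation}
Consider a type $(k,j)$ with $j\ge j_k$ and a level $i\ge j-O(\log\log n)$. Then Lemma \ref{lem:run}
applies to every $Q\in\cQ_i$ outside $W_{k,i}$. This is clear if $d\ge d_0$. Otherwise $3\le d<r$, and
Lemma \ref{lem:besov} with smoothness $d$, together with $j(d-2)\ge k+\log n$, gives
\[
e_d(f,Q)\le C2^{-i(d-2)}\le(\log n)^C2^{-k-\log n}\le\delta_k/\lambda_* .
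\]

If $\sigma_k=K^5/n'$, then $\delta_k\ge K^{-5/\alpha}$, and $W_{k,i}$ is empty at all these levels. Each
of the other indices $k$ satisfies $\sigma_k=\delta_k^{-\gamma}/N'$, where $(\gamma,N')$ is $(\alpha,n')$ or
$(2,N)$. We divide them into two groups accordingly, and put $\epsilon'=(N')^{-r/(\gamma r+2)}\le\epsilon$.
Within a group,
\begin{equation}
2^{-j_kr}/\delta_k\le C(\epsilon'/\delta_k)^{1+\gamma r/2}. \label{ratio}
\end{equation}
By (\ref{W}) we can thus choose $C_4$ so that $|W_{k,j_k}|\le1/10$ for all $k\le k_*$.

\emph{The vote.} Let $j\ge j_k$. By Lemma \ref{lem:run}, the expected proportion of passing runs is at least
$0.89$ for a good scheme and at most $0.11$ for a scheme which is not valid. By Hoeffding's inequality, the
vote on such a scheme goes the wrong way with probability at most $\exp(-0.3\cdot4^j)\le\exp(-n^c)$. There
are at most $2^{CK^2}$ schemes. Hence, with overwhelming probability, for every $k\le k_*$ the selected scheme
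has $j\ge j_k$ and is valid. We condition on a second sample for which this holds.

\emph{The medians.} Fix $k\le k_*$ and $t$, and put $i=j-u$. Call a square of $\cQ_i$ outside $W_{k,i}$
\emph{unlucky} if at least half of its runs have uniform error greater than $\delta_k$. These events are
independent, and each has probability at most $2^{4^u}(0.01)^{4^u/2}\le e^{-(\kappa+1)dt}$. Let
$L=\lfloor4^ie^{-t}\rfloor+1$. Then $tL\ge t+\log L>i\log4\ge j$. So the probability of at least $L$ unlucky
squares is at most
\[
\binom{4^i}Le^{-(\kappa+1)dtL}\le e^{2tL-(\kappa+1)dtL}\le e^{-(\kappa+1)(d-2)j}\le n^{-\kappa-1}.
\]
Note that $i\ge i_k(t):=j_k-\lceil\log_4((\kappa+1)d_*t)\rceil$. Outside an event of probability
$KTn^{-\kappa-1}$ we therefore have, for all $k\le k_*$ and $t\le T$,
\[
|\{(\hat f_{k,t}-f)^\sharp>2\delta_k\}|\le e^{-t}+|W_{k,i_k(t)}| .
\]
The rest of the argument is deterministic.

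Let $t_k$ be the first $t\le T$ with $|W_{k,i_k(t)}|>e^{-t}$, and let $t_k=T+1$ if there is none. Put
$B_k=\{(\hat f_k-f)^\sharp>6\delta_k\}$. If $t_k\ge2$, then $t=t_k-1$ satisfies (\ref{lepski}), so
$\hat t\ge t_k-1$. Comparing $\hat f_k$ with $\hat f_{k,t_k-1}$ gives $|B_k|\le6e^{1-t_k}$, a bound which is
trivial for $t_k=1$. If $t_k=T+1$, this is less than the area of a square of $\cQ_J$, and $B_k$ is empty. In
conclusion,
\begin{equation}
B_k=\emptyset,\qquad\text{or}\qquad t_k\le T\ \text{ and }\ |B_k|\le17e^{-t_k}<17|W_{k,i_k(t_k)}| .
\label{B}
\end{equation}

\emph{The output.} If $x\notin B_1\cup\dots\cup B_k$, induction shows that $f^*_k(x)=\hat f_k(x)$. The later
increments add up to at most $18\delta_k$, so $|f^*_K(x)-f(x)|\le24\delta_k$. The last bound also holds for
$k=0$. Hence
\begin{equation}
|f^*_K-f|\le C\epsilon+48\max_{k\le k_*}\delta_k\mathbb I_{B_k}. \label{pointwise}
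\end{equation}
In every zone $\epsilon'\le CR_\gamma(N')$, which takes care of the first term. The set $B_k$ is empty unless $k$
belongs to one of the two groups. We fix a group and treat the zones in turn; sums over $k$ are restricted to
this group.

\begin{itemize}\item The regular zone\end{itemize}
If $\pi=\infty$, replace it by a finite $\pi>\max(p,2/r)$; the first bound in (\ref{W}) then holds by H\"older's
inequality. From (\ref{W}), (\ref{ratio}) and (\ref{B}), when $B_k\ne\emptyset$,
\[
e^{-t_k}\le Ct_k^{r\pi/2}(\epsilon'/\delta_k)^{p_\gamma}.
\]
Choose $p<p'<p_\gamma$. Absorbing the power of $t_k$ into the exponential gives
$|B_k|\le C(\epsilon'/\delta_k)^{p'}$. Since $\delta_k\ge\epsilon'$, we obtain
$\sum_k\delta_k^p|B_k|\le C(\epsilon')^p$.

\begin{itemize}\item The uniform loss\end{itemize}
Put $\nu=\log N'/N'$ and $i_k=i_k(T)$. Then $4^{-i_k}\asymp\nu\delta_k^{-\gamma}$ and $|B_k|\le17|W_{k,i_k}|$. By
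(\ref{W}), $B_k$ is empty unless $\delta_k\le C(\nu\delta_k^{-\gamma})^{r'/2}$, that is, unless
\begin{equation}
\delta_k\le C\nu^{r'/(\gamma r'+2)}. \label{sup}
\end{equation}
With (\ref{pointwise}) this settles the case $p=\infty$.

\begin{itemize}\item The sparse and critical zones\end{itemize}
Let $p_\gamma\le p<\infty$. By (\ref{W}),
\[
\delta_k^p|B_k|\le C\xi_{i_k}^\pi\,\nu^{r\pi/2}\,\delta_k^{p-p_\gamma}.
\]
If $p>p_\gamma$, we sum a geometric series over the range (\ref{sup}). The result is at most $CR_\gamma(N')^p$,
because
\[
\frac{r\pi}2+\frac{r'(p-p_\gamma)}{\gamma r'+2}=\frac{r'p+2}{\gamma r'+2}.
\]
If $p=p_\gamma$, then $r\pi/2=pr/(\gamma r+2)$. There are $O(\log n)$ indices $k$, and $i_k$ takes each value a
bounded number of times. H\"older's inequality gives $\sum_k\xi_{i_k}^\pi\le C(\log n)^{(1-\pi/q)_+}$, as required.
\end{proof}

\subsection{Proof of Theorem \ref{th:upper}}

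In case (i), apply Lemma \ref{lem:list} and Proposition \ref{prop:round} to the last round, with $\alpha=2$ and $N=n'$.

In case (ii), put
\[
z_*=\max\{\epsilon_n,n^{-1/(\alpha+\beta)}\},\qquad\theta=\frac{(2-\alpha)r}{2r+2}<1 .
\]
The inequality $z_*\ge\epsilon_n$ is equivalent to $(z_*^{2-\alpha}/n)^{r/(2r+2)}\le z_*$. Also
$\bar p<1+\alpha<p_\alpha\le p_2$, so the $L^{\bar p}$ loss is in the regular zone for both $R_\alpha$ and $R_2$.

Suppose that the pilot of round $i$ has $L^{\bar p}$ error at most $x_{i+1}z_*$, with $x_{i+1}\ge1$. For $i=T$ this
holds with $x_{T+1}=C/z_*$. Condition on the earlier rounds. Apply Lemma \ref{lem:list} with
$\eta=(6i^2)^{1/\alpha}x_{i+1}z_*$, and then Proposition \ref{prop:round} with $N=n'\min(\eta,1)^{\alpha-2}$. The output
has $L^{\bar p}$ error at most
\[
C(n')^{-\frac r{\alpha r+2}}+C(\eta^{2-\alpha}/n')^{\frac r{2r+2}}\le x_iz_*,\qquad x_i:=(2i)^Cx_{i+1}^\theta,
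\]
where $C$ does not depend on $i$. Iterating,
\[
\log x_2\le C\sum_{i\ge2}\theta^{i-2}\log(2i)+\theta^{T-1}\log x_{T+1}=O(1).
\]
In the last round, therefore, $\eta\le Cz_*$. For $\delta\ge\epsilon_n$ we have
\[
z_*^{2-\alpha}\delta^{-2}\le\delta^{-\alpha}+n\delta^{-2}/n_* .
\]
So Proposition \ref{prop:round} applies to this round with $N=n_*$, and gives the bound $C_p\mathcal R_n$ for all $p$.

Over all rounds and patches, the probability of failure is $O(KT^2n^{-\kappa-1})$, which is at most $n^{-\kappa}$ for
large $n$. On the exceptional event the error is $O(\log n)$. For $u\le\alpha\kappa$ we have
$(\log n)^un^{-\kappa}\le C\epsilon_n^u\le C\mathcal R_n^u$, and the moment bound follows.\hfill$\square$

\subsection{Proof of Theorem \ref{th:lower}}

We use smooth sections supported inside one patch, and identify them with functions on $S$. The first lemma is the
usual reduction to testing (see \cite{tsy}), carried out for a general exponent.

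\begin{lemma}\label{lem:fano}
Let $\mathbb Q_f$ be probability measures such that
$\KL(\mathbb Q_{f+h}\|\mathbb Q_f)\le CN\int|h|^\gamma$ whenever $\|h\|_\infty\le1$. For large $N$, the minimax $L^p$ risk
over $\Ball$ in the experiment $(\mathbb Q_f)$ is at least $cR_\gamma(N)$.
\end{lemma}

\begin{proof}
A \emph{block} is a set of $L\ge16$ squares of one level $j$. Given disjoint blocks, choose one square $Q$ in each,
uniformly and independently. Let $f$ be the sum of the bumps $h_jg_Q$, where
\[
h_j=c_1(4^j\log L/N)^{1/\gamma}
\]
and $c_1$ is small. In all the cases below $h_j\le1$. Fix a block and condition on the choices in the others. Each of the
$L$ remaining hypotheses has divergence at most $\frac14\log L$ from the law with no bump in this block. By Fano's
inequality, any guess of $Q$ is wrong with probability at least $1/2$. So any estimator has $L^p$ error at least
$ch_j4^{-j/p}$ on the block with probability at least $1/2$. For $p<\infty$ we add over the blocks and get
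\[
\E\|\hat f-f\|_p^p\ge c\sum_jh_j^p\mu_j,
\]
where $\mu_j$ is $4^{-j}$ times the number of blocks of level $j$. By Lemma \ref{lem:besov}(b), $f$ lies in the ball provided
that $\|(2^{jr}h_j\mu_j^{1/\pi})\|_{\ell_q}\le Cc_1$.

In the regular zone take $2^j\asymp N^{1/(\gamma r+2)}$, and divide $\cQ_j$ into blocks of $16$ squares. In the sparse zone,
including $p=\infty$, put $\nu=\log N/N$, take $2^j\asymp\nu^{-1/(\gamma r'+2)}$, and let $\cQ_j$ be the only block. In both
cases the constraint holds and the bound is $cR_\gamma(N)$.

In the critical zone fix $1/(\gamma r+2)<b_1<b_2<1/(\gamma r'+2)$. Let $\mathcal J$ consist of all $j$ with
$N^{b_1}\le2^j\le N^{b_2}$ if $q>\pi$, and of one such $j$ otherwise. Define $\mu'_j$ by
\[
2^{jr}(4^j\nu)^{1/\gamma}(\mu_j')^{1/\pi}=(\#\mathcal J)^{-1/q}.
\]
Then $N^b4^{-j}\le\mu_j'\le N^{-b}$ for some $b>0$. Give each $j\in\mathcal J$ its own dyadic square, of area of order
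$1/\log N$. There is room in it for $\lfloor4^j\mu_j'\rfloor$ blocks of $L=\lceil N^{b/2}\rceil$ squares. The constraint
holds, and
\[
\sum_jh_j^p\mu_j\asymp\nu^{r\pi/2}(\#\mathcal J)^{1-\pi/q}\asymp R_\gamma(N)^p .
\]
\end{proof}

\begin{itemize}\item A known law\end{itemize}
For $P^{(\alpha)}$, use (\ref{pole}) and Lemma \ref{lem:fano} with $(\gamma,N)=(\alpha,n)$. For a law satisfying only (H1),
repeat the argument for the regular zone with blocks of two squares. The two hypotheses in a block give laws of the sample at
squared Hellinger distance at most $Cn4^{-j}h_j^\alpha\le Cc_1^\alpha$. Le Cam's two-point bound then replaces Fano's inequality.
This proves part (i).

\begin{itemize}\item An unknown law\end{itemize}
Part (ii) follows from the next lemma. Indeed, let $\mathbb Q_f$ be the law of the sample when $P$ is drawn from the prior
constructed there. Averaging (\ref{mixture}) over the design shows that Lemma \ref{lem:fano} applies with
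$N=n^{(\gamma+\beta)/(\alpha+\beta)}$, and the risk under $\mathbb Q_f$ is an average of risks over the class.

\begin{lemma}
Under the assumptions of Theorem \ref{th:lower}(ii), there is for each $n$ a prior on $\cP(\alpha,\beta,A)$ such that the
marginal density $\mathbf q$ of $(\varepsilon_1,\dots,\varepsilon_n)$ satisfies
\begin{equation}
\KL(\mathbf q(\cdot-\mathbf v)\|\mathbf q)\le Cn^{\frac{\gamma-\alpha}{\alpha+\beta}}\sum_{k=1}^n|v_k|^\gamma
\qquad\text{if }\max_k|v_k|\le1. \label{mixture}
\end{equation}
\end{lemma}

\begin{proof}
\emph{Construction.} Define $l_*$ by $2^{l_*}=n^{1/(\alpha+\beta)}$. For integers $l\ge1$ put
\[
\ell_l=l^{-2}+(1+|l-l_*|)^{-2},\qquad D_l=\lceil\ell_l2^{l\beta}\rceil,\qquad
a_l=c_2\big(2^{l(1-\alpha)}/D_l\big)^{1/2}.
\]
All constants below are independent of $l_*$. We have $\sum_lD_l2^{-l}\le C$ and
$a_l\asymp c_22^{-l\sigma}\ell_l^{-1/2}$, where $\sigma=(\alpha+\beta-1)/2\in(0,1)$. Since
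$\ell_l/\ell_{l'}\le(1+|l-l'|)^2$, it follows that
\begin{equation}
a_l\ge c2^{-l\sigma},\qquad\sup_{l'}a_{l'}\min(1,2^{l'-l})\le Ca_l . \label{amp}
\end{equation}
Starting at radius $1$, place consecutive rings $\{\rho_{li}\le|y|<\rho_{li}+2^{-l}\}$, $1\le i\le D_l$, in order of
increasing $l$. They lie in a fixed bounded annulus. Let $\varrho^0$ be the density of $P^{(2)}$, and let $u\not\equiv0$ be a
smooth real function with support in $(0,1)$ and integral zero. For coefficients $t_{li}\in[-1,1]$ put
\[
U_{li}(y)=\frac{a_l\,u(2^l(|y|-\rho_{li}))}{|y|\,\varrho^0(y)},\qquad
U^t=\sum_{l,i}t_{li}U_{li},\qquad\varrho^t=\varrho^0(1+U^t).
\]
For $c_2$ small, $|U^t|\le1/2$, and $\varrho^t$ is a radial probability density. The prior is the law of $\varrho^\omega$, where the
$\omega_{li}$ are independent uniform signs.

The $U_{li}$ have disjoint supports, $\|U_{li}\|_2^2\le C2^{-l\alpha}/D_l$ and
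$\|\nabla U_{li}\|_2^2\le C4^l2^{-l\alpha}/D_l$. Treating the levels with $2^l|v|\le1$ and $2^l|v|>1$ separately, we get
\begin{equation}
\|U^t(\cdot+v)-U^t\|_2^2\le C\sum_l2^{-l\alpha}\min(1,4^l|v|^2)\,\frac1{D_l}\sum_it_{li}^2 . \label{modulus}
\end{equation}
This is at most $C|v|^\alpha$, which gives (H1) for $\varrho^\omega$.

For (H2), fix an interval $I$ on which $u'\ge c>0$. Given a small $z$, choose $l$ with $z\le2^{-l}|I|/3<2z$. Let
$|\arg y|\le1$, and let $2^l(|y|-\rho_{li})$ lie in the upper half of $I$ for some $i$. Then $z/3\le|y|-|y-z|\le z$, so by
(\ref{amp})
\[
|\varrho^\omega(y-z)-\varrho^\omega(y)|\ge ca_l-Cz\ge ca_l/2 .
\]
These points fill an area of order $D_l2^{-l}$. They contribute at least $ca_l^2D_l2^{-l}\asymp z^\alpha$ to $H(z)$, and they lie in
an annulus of width $D_l2^{-l}\le Cz^{1-\beta}$. Hence the prior is carried by $\cP(\alpha,\beta,A)$ for $A$ large.

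\emph{The divergence.} The left side of (\ref{mixture}) equals
$\E[\log\mathbf q(\boldsymbol\varepsilon)-\log\mathbf q(\boldsymbol\varepsilon+\mathbf v)]$. We write it as a telescoping sum, shifting
one coordinate at a time. In the $k$-th term the other coordinates are $y_{k'}=\varepsilon_{k'}+v_{k'}\mathbb I_{\{k'<k\}}$. The
supports of the $U_{li}$ are disjoint, so the likelihood factorizes over the signs. As a function of its $k$-th argument,
$\mathbf q$ is therefore proportional to $\varrho^t$, where
\[
t_{li}=\tanh\sum_{k'\ne k}\operatorname{artanh}U_{li}(y_{k'}).
\]
Given the other errors, $\varepsilon_k$ has density $\varrho^{t'}$, where $t'$ is defined in the same way without the shifts. Put
$v=v_k$ and $h=\log(1+U^t)$. Both $h$ and $\varrho^{t'}$ are even. So the conditional expectation of the $k$-th term is
\begin{align}
&|v|^2+\frac12\int\big(\varrho^{t'}(\cdot+v)-\varrho^{t'}\big)\big(h(\cdot+v)-h\big)\notag\\
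&\qquad\le C\big(|v|^2+\|U^t(\cdot+v)-U^t\|_2^2+\|U^{t'}(\cdot+v)-U^{t'}\|_2^2\big). \label{term}
\end{align}

It remains to bound the second moments of $t_{li}$ and $t'_{li}$. Condition on $\omega$, and let $v'$ be any shift. Along each ray,
$U_{li}\varrho^0$ has integral zero with respect to $|y|\,d|y|$. By (\ref{amp}) and the disjointness of the supports,
$\varrho^\omega(y-v')/\varrho^0(y)$ oscillates by at most $Ca_l$ on the part of the ray inside the ring. Hence
$|\E U_{li}(\varepsilon+v')|\le Ca_l^22^{-l}$. Also $\E U_{li}(\varepsilon+v')^2\le Ca_l^22^{-l}$, because $\varrho^\omega$ is bounded. Since
$|\operatorname{artanh}x-x|\le x^2$ for $|x|\le1/2$, both bounds hold for $\operatorname{artanh}U_{li}$ as well. With
$x_l=na_l^22^{-l}$, conditional independence gives
\[
\E t_{li}^2\le\min\{1,C(x_l+x_l^2)\}\le C\min\{1,(1+|l-l_*|)^22^{-(l-l_*)(\alpha+\beta)}\},
\]
and the same holds for $t'_{li}$. Insert this in (\ref{modulus}), and use $\min(1,4^l|v|^2)\le2^{l\gamma}|v|^\gamma$. The expectation of
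(\ref{term}) is then at most
\[
C|v|^\gamma\sum_l2^{l(\gamma-\alpha)}\min\{1,(1+|l-l_*|)^22^{-(l-l_*)(\alpha+\beta)}\}\le C2^{l_*(\gamma-\alpha)}|v|^\gamma,
\]
because $0<\gamma-\alpha<\alpha+\beta$. Summing over $k$ proves (\ref{mixture}).
\end{proof}

For the last assertion of Theorem \ref{th:lower}, the upper bound is Theorem \ref{th:upper} with $\kappa$ large. If $\beta r\le2$, the
lower bound follows from part (i) and Remark \ref{rem:free}. Otherwise $\beta>0$ and $2-2\alpha<\beta\le1$, so part (ii) applies with
$\gamma=2$, and we combine it with part (i).\hfill$\square$

\end{document}
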